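\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm,geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\bR{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\bP{\mathbb{P}}
\newcommand\cA{\mathcal{A}}
\newcommand\eps{\varepsilon}
\newcommand\op{\mathrm{op}}
\newcommand\loc{\mathrm{loc}}
\newcommand{\ls}{\langle}
\newcommand{\rs}{\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\conv}{conv}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{Global convergence of RED for every low-dimensional model\\ with an optimal number of measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We attach to every closed model set an explicit Lipschitz gradient-step denoiser, built without knowledge of the measurement operator beyond a bound on its norm. With this denoiser, the noiseless objective of classical regularization by denoising (RED) has a single critical point, and RED recovers the unknown linearly and stably from every initialization. It suffices to have the ordinary restricted isometry property with constant $\delta<1/3$, or $(2+o(1))\omega^2$ Gaussian measurements, where $\omega$ is the Gaussian width of the normalized secants of the model. We prove three converses. No choice of regularizer improves the universal constant $1/3$. For every model, any stable decoder needs of the order of $\omega^2$ Gaussian measurements. Finally, even without stability, every regularizer that avoids spurious local minima with exponentially high probability needs a number of measurements of the order of the squared local width of the model.
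\end{abstract}

\section{Introduction}

Let $\Sigma\subset\bR^N$ be a closed set with at least two points. An unknown $\hat x\in\Sigma$ is observed through
\begin{equation}
 y=A\hat x+e,
\end{equation}
with $A\in\bR^{m\times N}$ and $e\in\bR^m$. Given a denoiser $D:\bR^N\to\bR^N$, the classical RED algorithm \cite{romano} is
\begin{equation}\label{eq:RED}
 x_{n+1}=x_n-\mu A^T(Ax_n-y)-\lambda(x_n-D(x_n)).
\end{equation}
Known recovery results for \eqref{eq:RED} use denoisers with a convex set of fixed points \cite{cohen,liu}. For non-convex gradient-step denoisers, convergence to some critical point is known \cite{hurault,hurault26}.

Traonmilin and Aujol \cite{note} take for $D$ a map $P_\Sigma$ into $\Sigma$. They assume that, for $u,u'\in\Sigma$ and $z\in\bR^N$,
\begin{equation}\label{eq:old}
 \|(I-\mu A^TA)(u-u')\|\le\delta_\Sigma\|u-u'\|,\qquad \|P_\Sigma(z)-u\|\le\beta\|z-u\|.
\end{equation}
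Generalized projected gradient descent (GPGD) recovers $\hat x$ when $\delta_\Sigma\beta<1$ \cite{towards}, and \cite{note} obtains a guarantee for a modified RED scheme under stronger conditions. That note asks whether classical RED converges under weak hypotheses, and what could justify using it in place of GPGD.

When $m\ll N$, both hypotheses in \eqref{eq:old} have to be changed.
\begin{itemize}
\item Suppose $\Sigma-\Sigma$ contains an orthonormal basis, as it does for sparse vectors. Summing over this basis gives $N\delta_\Sigma^2\ge\|I-\mu A^TA\|_F^2\ge N-m$. Hence $\delta_\Sigma\beta<1$ forces $m>(1-\beta^{-2})N$.
\item RED with a projection already fails for $\Sigma=\{u,\hat x\}$ and $e=0$. Let $x=u+(\lambda I+\mu A^TA)^{-1}\mu A^TA(\hat x-u)$. Then $\|x-u\|\le\|\Pi(\hat x-u)\|$, where $\Pi$ is the orthogonal projector onto the row space of $A$. If this is less than $\|\hat x-u\|/\beta$, then $P_\Sigma(x)=u$ and $x$ is a spurious fixed point of \eqref{eq:RED}. For Gaussian $A$, Markov's inequality shows that this happens for all $\lambda,\mu>0$ with probability at least $1-\beta^2m/N$.
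\end{itemize}

We therefore ask the underlying question. If the prior is adapted to $\Sigma$ but is chosen before $A$, under which hypotheses can RED recover $\Sigma$? Let $\omega$ be the Gaussian width of the normalized secants of $\Sigma$, and let $\omega_\loc\le\omega$ be its local width (Definition~\ref{def:width}). We prove the following.
\begin{enumerate}
\item Every closed $\Sigma$ has a smooth regularizer $R_\eps$ such that RED with $D=I-\nabla R_\eps$ recovers $\Sigma$ globally, linearly and stably. It suffices that $A$ has the ordinary restricted isometry property (RIP) with $\delta<1/3$, or that $A$ is Gaussian with $m\ge(2+o(1))\omega^2$ (Theorems~\ref{th:RED}--\ref{th:gauss}).
\item The constant $1/3$ is optimal among all regularizers (Theorem~\ref{th:sharp}).
\item For every $\Sigma$, stable recovery by any decoder needs $m\gtrsim\omega^2$ Gaussian measurements (Theorem~\ref{th:decoder}). RED is thus optimal for each model, up to an absolute constant factor.
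\item For every $\Sigma$ and every regularizer, the mere absence of spurious local minima needs $m\gtrsim\omega_\loc^2$ if it is to hold with exponentially high probability. It needs $m\log^2(2m)\gtrsim\omega_\loc^2$ if it is to hold with probability larger than $3/5$ (Theorem~\ref{th:landscape}).
\end{enumerate}

The function $R_\eps$ is a classical object: up to scaling, it is a Lasry--Lions envelope \cite{lasry} of the indicator of $\Sigma$. Its non-smooth limit is the quadratic envelope studied in \cite{carlsson}. The closest earlier result is due to Carlsson, Gerosa and Olsson \cite{cgo}. For sparse vectors and matrices with normalized columns, they use this envelope to obtain a unique local minimizer when the lower RIP constant exceeds $1/2$. Other landscapes without spurious minima are also tied to a specific model, for instance low-rank matrices \cite{bns}. For arbitrary models, projected gradient descent converges under a RIP \cite{blumensath,golbabaee}, including the range $\delta<1/3$, and with $O(\omega^2)$ Gaussian measurements \cite{ors}. These results provide neither a smooth objective nor a guarantee for RED.

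On the converse side, Gaussian width is known to be necessary for convex regularizers \cite{almt}, and optimal convex regularizers are studied in \cite{tgv}. Bad local minima of separable penalties are exhibited in \cite{zwj} for specially designed matrices. Our converses assume no convexity, separability or symmetry of the regularizer, and the Gaussian ones apply to every model.

\section{Notations}

We write $\|\cdot\|$ for the Euclidean norm and $B(x,r)$ for closed balls. The letter $U$ denotes a square integrable random vector with values in $\Sigma$, and $\Var U=\E\|U-\E U\|^2$. For an integer $J\ge1$, let $\Sigma^{(J)}=\{\frac1J(u_1+\dots+u_J):u_i\in\Sigma\}$.

\begin{definition}[RIP of order $J$]
Let $0<a\le b$. The matrix $A$ has the $(a,b)$-RIP of order $J$ if
\begin{equation}
 \|Az\|^2\ge a\|z\|^2\ \text{ on }\Sigma^{(J)}-\Sigma,\qquad \|Az\|^2\le b\|z\|^2\ \text{ on }\Sigma-\Sigma.
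\end{equation}
The ordinary RIP with constant $\delta$ is the case $J=1$, $a=1-\delta$, $b=1+\delta$.
\end{definition}

\begin{definition}[Averaged lower RIP]
Let $a>0$ and $0\le\vartheta<1$. The matrix $A$ has the $(a,\vartheta)$-averaged lower RIP if, for all $u\in\Sigma$ and all $U$,
\begin{equation}\label{eq:H}
 \|A(\E U-u)\|^2\ge a\left(\|\E U-u\|^2-\vartheta\Var U\right).
\end{equation}
\end{definition}

For deterministic $U$, inequality \eqref{eq:H} is the lower RIP, which every stable decoder requires \cite{bourrier}.

\begin{definition}[Widths]\label{def:width}
For a bounded set $T\subset\bR^N$, let $w(T)=\E\sup_{v\in T}\ls g,v\rs$, where $g$ is standard Gaussian. With $S=\{z/\|z\|:z\in\Sigma-\Sigma,\ z\ne0\}$, we set
\begin{equation}
 \omega=w(S),\qquad \omega_\loc=\sup_{u\in\Sigma,\ r>0}\frac{w(\Sigma\cap B(u,r))}{r}.
\end{equation}
\end{definition}

We have $\omega_\loc\le\omega\le\sqrt N$. If $\Sigma$ is a cone and each secant is a sum of $\ell$ pairwise orthogonal elements of $\Sigma$, the Cauchy--Schwarz inequality gives $\omega\le\sqrt\ell\,\omega_\loc$. We can take $\ell=2$ for sparse vectors and low-rank matrices, $\ell=4$ for matrices that are both row-sparse and of low rank, and $\ell=2^p$ for tensors of order $p$ with bounded multilinear rank.

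\begin{definition}[Common prior]\label{def:prior}
A set $\cA$ of matrices has a common prior for $\Sigma$ if one of the following holds.
\begin{enumerate}
\item[(a)] There are a function $R:\bR^N\to\bR$ and a data-fit $f$ such that, for all $A\in\cA$ and $u\in\Sigma$, the function $x\mapsto f(A(x-u))+R(x)$ has compact sublevel sets and $u$ is its only local minimizer of finite value. Here $f$ is either $\frac12\|\cdot\|^2$ or the constraint that equals $0$ at the origin and $+\infty$ elsewhere.
\item[(b)] There is a map $D$ such that each $A\in\cA$ has parameters $\lambda,\mu>0$ for which \eqref{eq:RED}, with $e=0$, gives $\|x_1-\hat x\|<\|x_0-\hat x\|$ for all $\hat x\in\Sigma$ and $x_0\ne\hat x$.
\end{enumerate}
\end{definition}

Neither case asks for smoothness, a rate or stability. Case (b) covers denoisers that are not gradients, and it is implied by linear recovery in the sense of \cite{towards}.

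A \emph{Gaussian operator} is a matrix $A=G/\sqrt m$, where $G\in\bR^{m\times N}$ has independent standard Gaussian entries. We use three standard facts \cite{blm,gordon}.
\begin{enumerate}
\item[(G1)] If $\varphi$ is $1$-Lipschitz, then $\bP(\varphi(g)\ge\E\varphi(g)+t)\le e^{-t^2/2}$, and every median of $\varphi(g)$ is within $1$ of its mean.
\item[(G2)] If $T_1,\dots,T_n\subset B(0,1)$ are non-empty, then $w(\bigcup_iT_i)\le\max_iw(T_i)+\sqrt{2\log n}$.
\item[(G3)] For a set $T$ of unit vectors, each of the events $\inf_{z\in T}\|Gz\|<\sqrt{m-1}-w(T)-t$ and $\|G\|_\op>\sqrt m+\sqrt N+t$ has probability at most $e^{-t^2/2}$.
\end{enumerate}

\section{Convergence of classical RED}

The orthogonal projection of $x$ onto $\Sigma$ minimizes $\E\|x-U\|^2=\|x-\E U\|^2+\Var U$. We give the variance a smaller weight. For $0<\eps\le1/2$, let
\begin{equation}\label{eq:R}
 R_\eps(x)=\min_U\ \frac12\|x-\E U\|^2+\frac\eps2\Var U,\qquad D_\eps(x)=\E U_x,
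\end{equation}
where $U_x$ is a minimizer. The denoiser $D_\eps$ returns a barycenter of points of $\Sigma$, which need not belong to $\Sigma$.

For a cone, the least variance of a $U$ with mean $v$ is $\|v\|_\Sigma^2-\|v\|^2$, where $\|\cdot\|_\Sigma$ is the atomic norm induced by $\Sigma$ \cite{onerip}. A gap of this kind between an atomic norm and the Euclidean norm obstructs the proof attempted in \cite{note}. Here it serves as the regularizer.

\begin{lemma}\label{lem:D}
The minimum in \eqref{eq:R} is attained and $D_\eps$ is single-valued. The map $D_\eps$ is $(1-\eps)^{-1}$-Lipschitz and fixes every point of $\Sigma$. The function $R_\eps$ is differentiable, and $\nabla R_\eps=I-D_\eps$ is $1$-Lipschitz. For all $x\in\bR^N$ and $u\in\Sigma$,
\begin{equation}\label{eq:key}
 2\ls x-D_\eps(x),D_\eps(x)-u\rs\ge\eps\left(\Var U_x-\|D_\eps(x)-u\|^2\right).
\end{equation}
\end{lemma}

\begin{proof}
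The objective is at least $\frac\eps2\E\|x-U\|^2$, so a minimizing sequence of laws has bounded second moments. A subsequence converges weakly to a law on the closed set $\Sigma$. The means converge and the variance is lower semicontinuous along this subsequence, so the limit is a minimizer. For $x\in\Sigma$, the only minimizer is $U=x$.

Let a minimizer have mean $v$ and variance $V$, and let another law on $\Sigma$ have mean $v'$ and variance $V'$. Their mixture with weights $1-t$ and $t$ has variance $(1-t)V+tV'+t(1-t)\|v-v'\|^2$. Differentiating the objective at $t=0$ gives
\begin{equation}\label{eq:vi}
 2\ls x-v,v-v'\rs\ge\eps\left(V-V'-\|v-v'\|^2\right).
\end{equation}
Taking the Dirac mass at $u$ gives \eqref{eq:key}. Now let the second law be a minimizer for a point $x'$. Adding \eqref{eq:vi} to its symmetric version gives
\begin{equation}
 \ls x-x',v-v'\rs\ge(1-\eps)\|v-v'\|^2.
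\end{equation}
Hence $D_\eps$ is single-valued and $(1-\eps)^{-1}$-Lipschitz. Since $\eps\le1/2$, expanding the square shows that $I-D_\eps$ is $1$-Lipschitz. Finally, using $U_x$ as a competitor at $x'$, we have
\[
 R_\eps(x')\le R_\eps(x)+\ls x-D_\eps(x),x'-x\rs+\tfrac12\|x'-x\|^2.
\]
This inequality, its symmetric version and the continuity of $D_\eps$ give $\nabla R_\eps=I-D_\eps$.
\end{proof}

\begin{theorem}\label{th:RED}
Suppose $A$ has the $(a,\vartheta)$-averaged lower RIP. Consider iterations \eqref{eq:RED} with $D=D_\eps$ and
\begin{equation}\label{eq:steps}
 0<\lambda\le\frac23,\qquad \frac{4\eps}{a}\le\frac\mu\lambda\le\frac1{2\|A\|_\op^2}.
\end{equation}
Let $\kappa=\lambda\eps(1-\vartheta)/2$. Then, for all $\hat x\in\Sigma$, $e\in\bR^m$ and $x_0\in\bR^N$,
\begin{equation}\label{eq:rate}
 \|x_n-\hat x\|^2\le(1-\kappa)^n\|x_0-\hat x\|^2+\frac\mu\kappa\|e\|^2.
\end{equation}
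If $e=0$, the objective $F(x)=\frac\mu2\|Ax-y\|^2+\lambda R_\eps(x)$ satisfies $\ls\nabla F(x),x-\hat x\rs\ge\frac\kappa2\|x-\hat x\|^2$ for all $x$. In particular, $\hat x$ is its only critical point.
\end{theorem}

\begin{proof}
Let $h=x_n-\hat x$, $r=x_n-D_\eps(x_n)$, $z=D_\eps(x_n)-\hat x$ and $V=\Var U_{x_n}$, so that $h=r+z$. As $\mu\|A\|_\op^2+\lambda\le1$, the Cauchy--Schwarz inequality gives
\[
 \|\mu A^T(Ah-e)+\lambda r\|^2\le\mu\|Ah-e\|^2+\lambda\|r\|^2.
\]
Expanding the square in \eqref{eq:RED}, we deduce
\begin{equation}\label{eq:step}
 \|x_{n+1}-\hat x\|^2\le\|h\|^2+\mu\|e\|^2-\left(\mu\|Ah\|^2+\lambda\|r\|^2+2\lambda\ls r,z\rs\right).
\end{equation}
The upper bound on $\mu/\lambda$ gives $\frac\mu2\|Az\|^2\le\mu\|Ah\|^2+\frac\lambda2\|r\|^2$. The lower bound gives $\mu/2\ge(2-\vartheta)\lambda\eps/a$. With \eqref{eq:H} and $\vartheta(2-\vartheta)\le1$, we get
\[
 \frac\mu2\|Az\|^2\ge\lambda\eps\left((2-\vartheta)\|z\|^2-V\right).
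\]
By \eqref{eq:key}, we also have $2\lambda\ls r,z\rs\ge\lambda\eps(V-\|z\|^2)$. The variances cancel, and the bracket in \eqref{eq:step} is at least
\[
 \lambda\eps(1-\vartheta)\|z\|^2+\frac\lambda2\|r\|^2\ge2\kappa\left(\|z\|^2+\|r\|^2\right)\ge\kappa\|h\|^2.
\]
Inequality \eqref{eq:rate} follows by induction. When $e=0$, we have shown that $\|h-\nabla F(x_n)\|^2\le(1-\kappa)\|h\|^2$. Since $x_n$ is arbitrary, this gives the last claim.
\end{proof}

Condition \eqref{eq:steps} can be met whenever $\eps\le a/(8\|A\|_\op^2)$. For $e=0$, the function $F$ increases strictly along every ray from $\hat x$, and $F(x)\ge\frac\kappa4\|x-\hat x\|^2$. Hence the matrices satisfying \eqref{eq:H} and a given norm bound have a common prior in every sense of Definition~\ref{def:prior}. We now verify \eqref{eq:H} in two settings. The first proof is an instance of Maurey's sampling argument.

\begin{theorem}\label{th:RIP}
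If $A$ has the $(a,b)$-RIP of order $J$ with $b<(J+1)a$, then \eqref{eq:H} holds with $\vartheta=(b-a)/(Ja)<1$. In particular, suppose $A$ has the ordinary RIP with $\delta<1/3$. Take $\eps\le1/(12\|A\|_\op^2)$, $\lambda=1/2$ and $\mu=3\eps$. Then RED with the denoiser $D_\eps$ satisfies
\begin{equation}
 \|x_n-\hat x\|^2\le\left(1-\frac{\eps(1-3\delta)}4\right)^n\|x_0-\hat x\|^2+\frac{12}{1-3\delta}\|e\|^2.
\end{equation}
\end{theorem}

\begin{proof}
Let $U_1,U_2,\dots$ be independent copies of $U$, let $\bar U=\frac1J\sum_{i\le J}U_i$ and let $z=\E U-u$. We have $\Var(AU)=\frac12\E\|A(U_1-U_2)\|^2\le b\Var U$. Therefore
\[
 a\left(\|z\|^2+\frac{\Var U}J\right)=a\,\E\|\bar U-u\|^2\le\E\|A(\bar U-u)\|^2\le\|Az\|^2+\frac{b\Var U}J,
\]
which is \eqref{eq:H}. Under the ordinary RIP with $\delta<1/3$, we have $a>2/3$ and $1-\vartheta\ge1-3\delta$. We conclude with Theorem~\ref{th:RED}.
\end{proof}

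\begin{theorem}\label{th:gauss}
Let $A$ be a Gaussian operator, $0<\vartheta<1$ and $t>0$. Suppose that
\[
 \gamma:=\sqrt{m-1}-\sqrt{1+1/\vartheta}\;\omega-t>0.
\]
Then \eqref{eq:H} holds with $a=\gamma^2/m$, with probability at least $1-e^{-t^2/2}$.

In particular, let $m\ge48\omega^2$, $\eps=\frac{m}{512(m+N)}$, $\lambda=1/2$ and $\mu=32\eps$. With probability at least $1-2e^{-m/32}$, RED with the denoiser $D_\eps$ satisfies, for all $\hat x\in\Sigma$, $e$ and $x_0$,
\begin{equation}\label{eq:gauss}
 \|x_n-\hat x\|\le(1-\eps/8)^{n/2}\|x_0-\hat x\|+16\|e\|.
\end{equation}
\end{theorem}

\begin{proof}
Inequality \eqref{eq:H} is trivial unless $z=\E U-u$ satisfies $\vartheta\Var U<\|z\|^2$. Let $T$ be the set of the corresponding vectors $z/\|z\|$. Let $W(g)=\sup_{v\in S}\ls g,v\rs$, which is non-negative because $S=-S$. For such a $z$,
\[
 \ls g,z\rs\le W(g)\,\E\|U-u\|\le W(g)\sqrt{\|z\|^2+\Var U}\le\sqrt{1+1/\vartheta}\;W(g)\|z\|.
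\]
Hence $w(T)\le\sqrt{1+1/\vartheta}\;\omega$, and (G3) gives the first claim.

For the second claim, take $\vartheta=1/2$ and $t=\sqrt m/4$. Since $\omega^2\ge2/\pi$, we have $m\ge30$ and $\gamma\ge\sqrt m/4$. Thus \eqref{eq:H} holds with $a=1/16$. By (G3), outside a second event of probability $e^{-m/32}$, we have $\|A\|_\op^2\le4(1+N/m)$. Condition \eqref{eq:steps} then holds, with $\kappa=\eps/8$ and $\mu/\kappa=256$.
\end{proof}

Letting $\vartheta\to1$ shows that $(2+o(1))\omega^2$ measurements suffice as $\omega\to\infty$. This is twice the number for which (G3) guarantees that $A$ is injective on $\Sigma$. By comparison, the usual Gaussian estimates give $\delta<1/3$, after optimal scaling, at about $34\omega^2$ measurements.

Hypothesis \eqref{eq:H} involves no upper RIP. If $A$ is replaced by $HA$ with $H$ invertible, it still holds, with the same $\vartheta$ and another $a$. Whether RED can be tuned to recover $\Sigma$ through Theorem~\ref{th:RED} thus depends only on $\ker A$. The conditions \eqref{eq:old} do not have this invariance, which gives one answer to the second question of \cite{note}. The price is the rate: \eqref{eq:gauss} requires $O(1+N/m)$ iterations to halve the error.

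\section{On the optimality of the restricted isometry threshold}

Our lower bounds on priors compare matrices obtained by removing one measurement from a common matrix. For $h\in\bR^d\setminus\{0\}$, let $Q_h\in\bR^{(d-1)\times d}$ have orthonormal rows spanning $h^\perp$. We choose $Q_h$ as a Borel function of the line $\bR h$. The obstruction below is a closed cycle of strict descent, like the one that rules out a utility function in the theory of revealed preference \cite{houthakker}.

\begin{lemma}\label{lem:cycle}
Let $\cA\subset\bR^{(d-1)\times N}$ be a Borel set with a common prior for $\Sigma$. Let $M\in\bR^{d\times N}$ have rank $d$, let $X\subset M\Sigma$ be finite, and let $\Omega=\{h\ne0:Q_hM\in\cA\}$. Then, for almost every $p\in\bR^d$,
\begin{equation}\label{eq:nobalance}
 p\notin\conv\{v\in X:v-p\in\Omega\}.
\end{equation}
\end{lemma}

\begin{proof}
Consider first case (b) of Definition~\ref{def:prior}. Suppose that $p=\sum_ic_iMu_i$ is a convex combination with $u_i\in\Sigma$ and $h_i=Mu_i-p\in\Omega$. Let $x=\sum_ic_iu_i$. Then $x\neq u_i$ and $Q_{h_i}M(x-u_i)=0$. For the matrix $Q_{h_i}M$ and the unknown $u_i$, the data-fit gradient vanishes at $x$, so (b) forces $\ls x-D(x),x-u_i\rs>0$. Averaging with the weights $c_i$ gives $0>0$, a contradiction.

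Now consider case (a), and set $\bar R(p)=\inf_x f(Mx-p)+R(x)$. We claim that
\begin{equation}\label{eq:mono}
 v\in X,\quad v-p\in\Omega\quad\Longrightarrow\quad \bar R(p')<\bar R(p)\ \text{ for all $p'$ in the open segment }(p,v).
\end{equation}
Write $v=Mu$ with $u\in\Sigma$, and let $h=v-p$ and $\theta=-h/\|h\|$. For both choices of $f$,
\[
 \Psi(x,t):=f(Mx-v-t\theta)+R(x)=\big[f(Q_hM(x-u))+R(x)\big]+f\big(\ls\theta,M(x-u)\rs-t\big).
\]
The change of variable $t'=t-\ls\theta,M(x-u)\rs$ separates the two terms. So $\Psi$ has compact sublevel sets, and $(u,0)$ is its only local minimizer of finite value. Let $0<t_1<t_2$. The minimum of $\Psi$ over $\{t\ge t_1\}$ is attained, and it is finite because $M$ is onto. A minimizer with $t>t_1$ would be a local minimizer of $\Psi$, so all minimizers have $t=t_1$. The minimum over $\{t=t_2\}$ is also attained. Hence $\bar R(v+t_1\theta)<\bar R(v+t_2\theta)$, which proves \eqref{eq:mono}.

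Suppose \eqref{eq:nobalance} fails on a set of positive measure. Remove from this set the finitely many proper affine subspaces spanned by points of $X$. By Carath\'eodory's theorem, there are affinely independent $v_0,\dots,v_d\in X$ and a compact set $E$ in the interior of their simplex, of Lebesgue measure $|E|>0$, such that $v_i-p\in\Omega$ for all $p\in E$ and all $i$. Let $c_i(p)$ be the barycentric coordinates of $p$. For $t>0$, define
\[
 \varphi_j(p)=\frac{p+t\sum_{i<j}c_i(p)v_i}{1+t\sum_{i<j}c_i(p)},\qquad 0\le j\le d+1.
\]
Then $\varphi_0(p)=\varphi_{d+1}(p)=p$, and $\varphi_{j+1}(p)$ lies in the open segment $(\varphi_j(p),v_j)$.

Choose an open set $O\supset E$ with $|O\setminus E|<|E|/(2d)$. As $t\to0$, each $\varphi_j$ tends to the identity in $C^1$ on the simplex. For small $t$, it is therefore injective, has Jacobian at least $1/2$, and maps $E$ into $O$. It follows that $|\{p\in E:\varphi_j(p)\notin E\}|<|E|/d$. Some $p\in E$ thus has $\varphi_1(p),\dots,\varphi_d(p)\in E$. By \eqref{eq:mono},
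\[
 \bar R(p)>\bar R(\varphi_1(p))>\dots>\bar R(\varphi_{d+1}(p))=\bar R(p),
\]
a contradiction.
\end{proof}

We first apply this lemma to matrices with a one-dimensional kernel, which are also the extremal examples for $\ell^1$ minimization \cite{davies}.

\begin{theorem}\label{th:sharp}
Let $J\ge1$ and $b>(J+1)a>0$. For all large $N$, there is a finite set $\Sigma\subset\bR^N$ such that the matrices with the $(a,b)$-RIP of order $J$ and $\|A\|_\op^2\le b$ have no common prior. In particular, the constant $1/3$ in Theorem~\ref{th:RIP} cannot be increased by choosing another regularizer.
\end{theorem}

\begin{proof}
Identify $\bR^N$ with the vectors of $\bR^{N+1}$ whose coordinates sum to zero. Let $\Sigma$ consist of the vertices $u_i=e_i-\frac1{N+1}\mathbf 1$ of the regular simplex. A vector $z\in\Sigma^{(J)}-\Sigma$ has at most $J+1$ non-zero coordinates, and they sum to zero. Hence $z_i^2\le J(\|z\|^2-z_i^2)$ for all $i$. Since $\ls u_i,z\rs=z_i$ and $\|u_i\|^2=N/(N+1)$, we get
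\[
 \|Q_{u_i}z\|^2\ge\left(1-\frac{N+1}N\cdot\frac J{J+1}\right)\|z\|^2.
\]
For large $N$, the constant on the right is strictly larger than $a/b$. Apply Lemma~\ref{lem:cycle} with $d=N$, $M=\sqrt b\,I$ and $X=M\Sigma$. The set $\Omega$ contains a neighborhood of each $Mu_i$. So \eqref{eq:nobalance} fails for every $p$ near the origin, and there is no common prior.
\end{proof}

\section{On the optimal number of Gaussian measurements}

Both Gaussian converses rest on one geometric fact. By the Dvoretzky--Milman theorem (see \cite{vershynin}), the convex hull of a Gaussian image of a wide set contains a large ball. We need a version that uses only points of the image lying very close to a given target. We reach the target by successive approximations, and the next lemma performs one step.

\begin{lemma}\label{lem:step}
Let $T\subset B(0,1)\subset\bR^N$ be finite with $w(T)>0$. Let $G\in\bR^{d\times N}$ be standard Gaussian, let $s\ge\sqrt d$, and let $z\in\bR^d$ satisfy $\|z\|\le w(T)$. With probability at least $1-8e^{-8s^2}$, the set $T'=\{v\in T:\|Gv-z\|\le9s\}$ is non-empty and
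\[
 w(T')\ge w(T)-\|z\|-9s.
\]
\end{lemma}

\begin{proof}
Let $\alpha=z/w(T)$ and $\rho=\sqrt{1-\|\alpha\|^2}$. Let $g$ be a standard Gaussian vector independent of $G$. The vector $\xi=G^T\alpha+\rho g$ is standard Gaussian. Both $G-\alpha\xi^T$ and $g-\rho\xi$ are uncorrelated with $\xi$, hence independent of it.

Let $v\in T$ maximize $\ls\xi,v\rs$. Given $\xi$, the vector $(G-\alpha\xi^T)v$ and the number $\ls g-\rho\xi,v\rs$ are centered Gaussian, each with covariance at most the identity. By (G1), with probability at least $1-4e^{-8s^2}$,
\[
 |\ls\xi,v\rs-w(T)|\le4s,\qquad\|(G-\alpha\xi^T)v\|\le5s,\qquad\ls g-\rho\xi,v\rs\ge-4s.
\]
On this event, $v\in T'$ and $\ls g,v\rs\ge\rho\,w(T)-8s\ge w(T)-\|z\|-8s$.

By Markov's inequality, this event has conditional probability at least $1/2$ given $G$, except for a set of $G$ of probability at most $8e^{-8s^2}$. For the remaining $G$, the set $T'$ is non-empty and $\max_{v\in T'}\ls g,v\rs$ has a median at least $w(T)-\|z\|-8s$. We conclude with (G1), as $s\ge1$.
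\end{proof}

\begin{lemma}\label{lem:fill}
Let $L\ge1$ be an integer and let $s\ge\sqrt{\max(d,L)}$. Let $T\subset B(0,1)$ be finite with $w(T)\ge100Ls$, and let $G\in\bR^{d\times N}$ be standard Gaussian. Set $\eta=100\cdot2^{-L}s$. For each $q\in\bR^d$ with $\|q\|\le10s$,
\begin{equation}
 \bP\big(q\in\conv(GT\cap B(q,\eta))\big)\ge0.98.
\end{equation}
\end{lemma}

\begin{proof}
Write $G=\sum_{j=0}^L\sigma_jG_j$, with independent standard Gaussian matrices $G_j$, $\sigma_j=2^{-j}\sigma_0$ and $\sum_j\sigma_j^2=1$. Then $1/2\le\sigma_0\le1$. Define the rescaled residuals
\[
 r_j(v)=\frac1{\sigma_j}\Big(q-\sum_{i<j}\sigma_iG_iv\Big),\qquad\text{so that}\qquad r_{j+1}(v)=2\,(r_j(v)-G_jv).
\]
For $0\le j\le L$, we construct $T_j\subset T$ and $z_j\in B(0,20s)$, depending only on $G_0,\dots,G_{j-1}$, such that
\begin{equation}\label{eq:ind}
 w(T_j)\ge w(T)-32js,\qquad\|r_j(v)-z_j\|\le s\ \text{ for all }v\in T_j.
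\end{equation}
The first inequality implies $w(T_j)\ge68s$.

Start with $T_0=T$ and $z_0=q/\sigma_0$. Given $T_j$ and $z_j$ with $j<L$, apply Lemma~\ref{lem:step} to $G_j$. When it succeeds, we obtain $T'\subset T_j$ with $w(T')\ge w(T_j)-29s$ and $\|r_{j+1}(v)\|\le20s$ on $T'$. Cover $B(0,20s)$ by at most $41^d$ balls of radius $s$ centered in it, and split $T'$ according to a ball containing $r_{j+1}(v)$. By (G2), one piece has width at least $w(T')-3s$. We take this piece as $T_{j+1}$ and the corresponding center as $z_{j+1}$. This proves \eqref{eq:ind}.

It remains to use $G_L$. Let $\Theta$ be a $1/2$-net of the unit sphere of $\bR^d$ with at most $5^d$ points. For each $\theta\in\Theta$, apply Lemma~\ref{lem:step} to $T_L$, $G_L$ and $z=64s\theta$. When it succeeds, there is $v_\theta\in T_L$ with $\|G_Lv_\theta-64s\theta\|\le9s$. Since $Gv-q=\sigma_L(G_Lv-r_L(v))$ and $\|r_L(v)\|\le21s$ on $T_L$, we have
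\[
 \|Gv_\theta-q-64\sigma_Ls\,\theta\|\le30\sigma_Ls.
\]
In particular, $Gv_\theta\in B(q,\eta)$. For every unit vector $\phi$, some $\theta\in\Theta$ has $\ls\phi,\theta\rs\ge1/2$, and then $\ls\phi,Gv_\theta-q\rs>0$. No hyperplane separates $q$ from the points $Gv_\theta$, so $q$ lies in their convex hull.

The total probability of failure is at most $8(L+5^d)e^{-8s^2}\le48e^{-8}<0.02$.
\end{proof}

The first consequence is a converse of Gordon's inequality (G3) that needs no convexity.

\begin{theorem}\label{th:decoder}
For every $K\ge1$ there is $c_K>0$, depending only on $K$, with the following property. Let $\Sigma$ be any model and let $A$ be a Gaussian operator with $m\le c_K\omega^2$. With probability at least $0.98$, no map $\Delta:\bR^m\to\bR^N$, even one depending on $A$, satisfies
\[
 \|\Delta(Au+e)-u\|\le K\|e\|\qquad\text{for all }u\in\Sigma,\ e\in\bR^m.
\]
\end{theorem}

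\begin{proof}
Such a map has $\Delta(Au')=u'$ for all $u'\in\Sigma$. Taking $e=A(u'-u)$, we see that $G=\sqrt m\,A$ satisfies $\|Gz\|\ge\sqrt m/K$ for all $z\in S$.

Choose $L$ with $100\cdot2^{-L}\sqrt L<1/K$, and let $c_K=1/(4\cdot10^4L^3)$. Choose a finite set $T\subset S$ with $w(T)\ge\omega/2$. Lemma~\ref{lem:fill} applies with $d=m$, $s=\sqrt{mL}$ and $q=0$. With probability at least $0.98$, it gives $z\in T$ with $\|Gz\|\le\eta<\sqrt m/K$.
\end{proof}

By \eqref{eq:gauss}, taking a cluster point of the RED iterations defines a decoder with $K=16$. For every model, RED with the denoiser $D_\eps$ therefore needs at most an absolute constant times as many Gaussian measurements as the best decoder with the same stability.

Without stability, far fewer measurements may identify $\Sigma$. A single one identifies any finite set almost surely, and $2k$ identify all $k$-sparse vectors. The next theorem shows that a landscape without spurious minima has a cost of its own, whatever the regularizer.

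\begin{theorem}\label{th:landscape}
Let $\Sigma$ be any model, let $\cA\subset\bR^{m\times N}$ be a Borel set with a common prior for $\Sigma$, and let $A$ be a Gaussian operator.
\begin{enumerate}
\item[(i)] For every $\tau>0$ there is $c_\tau>0$, depending only on $\tau$, such that $m\le c_\tau\omega_\loc^2$ implies $\bP(A\notin\cA)\ge e^{-\tau m}/200$.
\item[(ii)] There is an absolute constant $c>0$ such that $m\log^2(2m)\le c\,\omega_\loc^2$ implies $\bP(A\notin\cA)\ge2/5$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $d=m+1$, $s=\sqrt{\max(d,L)}$ and $\eta=100\cdot2^{-L}s$, where the integer $L$ is chosen as follows. In case (i), we take $L$ depending only on $\tau$ such that $3\eta^2\le\tau m$. This is possible because $s^2\le2mL$. In case (ii), we take $L=O(\log(2m))$ such that $\eta\le0.01$, and then $s^2=O(m)$.

If $c_\tau$ and $c$ are small enough, then $\omega_\loc>100Ls$ in both cases. There are thus $u\in\Sigma$, $r>0$ and a finite set $T\subset B(0,1)$ such that $u+rT\subset\Sigma$ and $w(T)\ge100Ls$. In particular, $d\le N$.

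Let $G\in\bR^{d\times N}$ and $p,h\in\bR^d$ be independent and standard Gaussian. Let $\Omega_G=\{h'\ne0:Q_{h'}G/\sqrt m\in\cA\}$. Given $h$, the matrix $Q_hG/\sqrt m$ is a Gaussian operator. Hence
\begin{equation}\label{eq:fail}
 \bP(A\notin\cA)=\bP(h\notin\Omega_G).
\end{equation}

\emph{A separating direction.} Apply Lemma~\ref{lem:cycle} to $M=G/\sqrt m$ and $X=M(u+rT)$. Since $\Omega_G$ is a cone, the conclusion also holds for the homothetic set $GT$. Almost surely, $p$ is therefore outside the polytope $\conv\{v\in GT:v-p\in\Omega_G\}$. Let $\phi$ be the unit vector pointing to $p$ from the nearest point of this polytope, or a fixed unit vector if the polytope is empty. It depends only on $(G,p)$, and
\begin{equation}\label{eq:sep}
 v\in GT,\quad\ls\phi,v-p\rs>0\quad\Longrightarrow\quad v-p\notin\Omega_G.
\end{equation}
Moreover, $\ls\phi,h\rs$ is a standard Gaussian variable.

\emph{Rounding to the model.} Let $q=p+h$, and let $Y$ be the event $q\in\conv(GT\cap B(q,\eta))$. Markov's inequality gives $\bP(\|q\|>10s)\le0.02$, so $\bP(Y)\ge0.96$ by Lemma~\ref{lem:fill}. On $Y$, use fresh randomness to draw $v\in GT\cap B(q,\eta)$ from a law with mean $q$ that depends only on $(G,q)$. Outside $Y$, set $v=q$.

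We have $v-p=h+(v-q)$ and $\|v-q\|\le\eta$. Given $(G,q,v)$, the law of $h$ is $\mathcal N(q/2,I/2)$, and the law of $v-p$ is its translate by $v-q$. The likelihood ratio of these two laws has second moment at most $e^{2\eta^2}$, and their total variation distance is at most $\eta$. With the Cauchy--Schwarz inequality and \eqref{eq:fail}, we get
\begin{equation}\label{eq:shift}
 \bP(v-p\notin\Omega_G)\le\min\left(e^{\eta^2}\sqrt{\bP(A\notin\cA)},\ \bP(A\notin\cA)+\eta\right).
\end{equation}

\emph{Case (i).} The event $Y\cap\{\ls\phi,h\rs>1\}$ has probability at least $0.15-0.04>0.1$. Given $(G,p,h)$ in this event, the variable $\ls\phi,v-q\rs$ has mean zero and is at most $\eta$. It is thus at least $-1$ with probability at least $1/(1+\eta)$. In that case $\ls\phi,v-p\rs>0$, so \eqref{eq:sep} gives $\bP(v-p\notin\Omega_G)\ge0.1/(1+\eta)$. By \eqref{eq:shift},
\[
 \bP(A\notin\cA)\ge\frac{e^{-2\eta^2}}{100(1+\eta)^2}\ge\frac{e^{-3\eta^2}}{200}\ge\frac{e^{-\tau m}}{200}.
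\]

\emph{Case (ii).} The event $Y\cap\{\ls\phi,h\rs>\eta\}$ has probability at least $0.49-0.04=0.45$, and $\ls\phi,v-p\rs>0$ on it. By \eqref{eq:sep} and \eqref{eq:shift}, we obtain $\bP(A\notin\cA)\ge0.44$.
\end{proof}

Suppose that $\omega$ and $\omega_\loc$ are comparable, as they are for all the models listed after Definition~\ref{def:width}. Theorems~\ref{th:gauss}, \ref{th:decoder} and \ref{th:landscape} then show that three goals, each required with exponentially high probability, need the same number $\Theta(\omega^2)$ of Gaussian measurements. These goals are stable recovery by an arbitrary decoder, the absence of spurious local minima for an arbitrary regularizer, and global linear recovery by classical RED.

Three questions remain open. First, Theorem~\ref{th:landscape} concerns uniform recovery and loses a factor $\log^2(2m)$ at constant probability. Can this factor be removed for every model? Second, the factor $2$ in $(2+o(1))\omega^2$ is not matched by our converses. What is the best constant for a given $\Sigma$? Third, as in \cite{towards}, we have not counted the cost of evaluating the prior. Problem \eqref{eq:R} is convex in the law of $U$, and a Frank--Wolfe step from a law with mean $v$ only requires an orthogonal projection of $v+(x-v)/\eps$ onto $\Sigma$, but this projection can be hard to compute. Can $D_\eps$ be learned accurately enough by the gradient-step networks of \cite{hurault}?

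\end{document}
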